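# Least-Squares Gradient Flow Can Dissolve and Relocate an Attention Sink

Claude

*Autonomous unpublished manuscript*

## Abstract

In the value–softmax model $V\sigma(a)$, gradient flow started from zero values preserves the ranking of the tokens and sharpens attention, provided that the residual keeps its signs. For more than two tokens, it was left open whether least squares needs this proviso. We show that it does. For every $k\ge 64$ and all sufficiently long contexts, we construct a full-rank least-squares problem with the following behavior from zero values and nearly uniform scores. Attention first concentrates on the leading token, then spreads almost uniformly over $k$ tokens, and finally converges with weight above $1-4/\sqrt k$ on the one that was initially ranked last among them. The target involves three eigendirections. Two suffice to dissolve a sink, and one does not. The main tool is a simulation theorem: in long contexts, one weakly weighted output coordinate can act as a penalty on the softmax partition function. We give no explicit bound on the required context length.

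## 1 Introduction

Trained attention heads often put most of their weight on a single token, called an attention sink (Xiao et al., 2024). Varre, Rofin and Flammarion (2026), henceforth VRF, trace this tendency to a feedback in the model $V\sigma(a)$. A token with more attention learns its value faster, and the better value attracts more attention. For the logistic loss along one direction, they prove convergence to a one-hot vector.

Their results for least squares are conditional. From $V(0)=0$, the ranking is preserved and the leader gains on every other token as long as no spectral coordinate of the residual changes sign. They weaken this to a positive-correlation condition on the residuals. For two tokens, they prove order preservation with no condition. Both conditions concern the unknown trajectory and are not read off from the data. This leaves a question: *is polarization irreversible on every least-squares problem, or can training undo a sink that it has created?*

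We construct problems on which training undoes the sink and builds another one elsewhere. The loss is a fixed, strongly convex quadratic in the output, with no noise or regularizer.

Our contributions are:

- For sufficiently long contexts, we give examples in which a sink dissolves, using two eigendirections, and in which it then moves to another token, using three (Theorem 3.1). The examples persist under small perturbations.
- We prove that least squares can simulate, as the context length grows, a smaller value–softmax model with a penalty on its partition function (Theorem 3.2).
- We deduce that the order-preservation and polarization bounds of VRF do not extend to all least-squares problems (Section 4).

### 1.1 Related Work

**Polarization.** The closest work is VRF. Statement numbers refer to their revised manuscript. Their conditional results are Theorem 3.4 and Corollaries 3.6 and D.6. The two-token result is Proposition 3.7, and Remark D.7 records that only a sufficient condition is available for more tokens. We borrow their variables $e^{-a_j}$, and our Lemma A.1 is a variant of their kernel criterion. Guo et al. (2024) describe a related reinforcement between attention and values.

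**Non-monotone attention.** Attention is known to sharpen and then spread in other models. Tian et al. (2024) obtain this from a nonlinear MLP after the attention layer, and Chen et al. (2026) from trainable embeddings on Markov data. Neither component is present here.

**Partition penalties and time scales.** Penalizing the softmax normalizer is known in practice as z-loss (Chowdhery et al., 2023; Kim, 2026). Our penalty has a different formula and arises from the data term. Learning one direction at a time is familiar from linear networks (Saxe et al., 2014), and Lemma A.3 is a singular-perturbation statement of the kind introduced by Tikhonov (1952).

## 2 Problem Setup

**Notation.** Tokens are indexed from $0$. For scores $a$, we write

$$s=\sigma(a),\qquad y_j=e^{-a_j},\qquad \Delta_j=y_j-y_0,\qquad \eta=\Big(\sum\nolimits_j e^{a_j}\Big)^{-1}.$$

A bar denotes the $s$-weighted mean over tokens. The vector $\mathsf u_k$ is uniform on tokens $0,\dots,k-1$ and zero elsewhere, and $H$ is the Shannon entropy.

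**Least squares.** Let $V\in\mathbb R^{p\times p}$ have columns $V_j$, let $X$ be invertible, and set $\mathcal L=\frac12\|X(\beta_*-Vs)\|^2$. Its gradient flow is

$$\dot V_j=s_jb,\qquad \dot a_j=s_j\langle b,V_j-\bar V\rangle,\qquad b=X^\top X(\beta_*-\bar V).\tag{1}$$

The sum of the scores is conserved. If $X$ is diagonal and $V(0)=0$, rows with zero target stay zero, and we omit them.

**The penalized model.** Our auxiliary model has $n$ tokens, values $W_j\in\mathbb R^d$, and loss

$$\mathcal E=\frac12\sum_{i=1}^d\lambda_i(m_i-\bar W^i)^2+\frac12(\eta-\eta_*)^2 .\tag{2}$$

Its gradient flow is

$$\dot W_j=s_jb,\qquad \dot a_j=s_j\big(\langle b,W_j-\bar W\rangle+f\big),\tag{3}$$

where $b^i=\lambda_i(m_i-\bar W^i)$ and $f=\eta(\eta-\eta_*)$.

**Entrance trajectories.** We start this flow with all scores at $-\infty$. To do so, put $x=e^{a_0}$ and $d\tau=dt/x$. Then $s_j=\chi/(1+x\Delta_j)$ and $\eta=\chi/x$, where $\chi^{-1}=\sum_j(1+x\Delta_j)^{-1}$. In the time $\tau$, (3) becomes

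$$\begin{aligned}x'&=\chi x^2\langle b,W_0-\bar W\rangle+\chi^2(\chi-\eta_*x),\\ \Delta_j'&=\chi\langle b,W_0-W_j\rangle,\qquad W_j'=xs_jb.\end{aligned}\tag{4}$$

This system is smooth at $x=0$, where $x'=n^{-3}>0$. Given gaps $0=\Delta^{\rm in}_0\le\dots\le\Delta^{\rm in}_{n-1}$, the *entrance trajectory* is the solution from $(x,\Delta,W)=(0,\Delta^{\rm in},0)$. It depends continuously on all parameters. It exists for all $t>0$, being the gradient flow of a smooth nonnegative function.

## 3 Reversing the Polarization

### 3.1 Dissolution and migration

**Theorem 3.1.** *Let $k\ge64$ and $0<\varepsilon<1/4$. For every sufficiently large $p$, each of the two behaviors below occurs in (1) for some diagonal $X$, target $\beta_*$ and initialization satisfying*

$$(2\log p)^{-1/4}I\preceq X^\top X\preceq I,\qquad \|\beta_*\|\le\sqrt{2\log p},$$

$$V(0)=0,\qquad \varepsilon>a_0(0)>\dots>a_{p-1}(0)>-\varepsilon .$$

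(a) ***Dissolution.*** *The target has two nonzero coordinates, and for some $t_1$,*

$$s_0(t_1)>1-\varepsilon,\qquad \|s(\infty)-\mathsf u_k\|_1<\varepsilon .$$

(b) ***Migration.*** *The target has three nonzero coordinates, and for some $t_1<t_2$,*

$$s_0(t_1)>1-\varepsilon,\qquad \|s(t_2)-\mathsf u_k\|_1<\varepsilon,\qquad s_{k-1}(\infty)>1-\frac4{\sqrt k}.$$

*In both cases $H(s(\infty))>H(s(t_1))/\varepsilon$. These conclusions about $s$ persist under sufficiently small perturbations of $(X,\beta_*,V(0),a(0))$.*

The proof has two parts. We show that least squares can imitate the penalized model, and then build the examples in that model.

### 3.2 A weak direction acts as a penalty

Give $n$ tokens a small advantage over $N$ identical background tokens. Under a large target in coordinate $0$, their scores grow like half the square of their values. They therefore overtake the total mass of the background when their values reach about $\sqrt{2\log N}$.

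From then on these values hardly move. The output in coordinate $0$ depends essentially only on the mass left on the background, which is inversely proportional to the partition function of the $n$ tokens. The squared error in that coordinate thus becomes the penalty in (2).

**Theorem 3.2 (Simulation).** *Fix $\gamma>0$ and an entrance trajectory with all $\lambda_i>0$ and $\eta_*>0$. Put $N=p-n$ and $L=(2\log N)^{1/8}$, and take*

$$X^\top X=\operatorname{diag}(L^{-2},\lambda_1,\dots,\lambda_d,1,\dots,1),$$

$$\beta_*=\Big(L^4-L\eta_*,\,-\frac{m_1}{\lambda_1L^2},\dots,-\frac{m_d}{\lambda_dL^2},\,0,\dots,0\Big).$$

*For large $p$ there are nonincreasing scores $a(0)\in[0,\gamma]^p$ such that the flow (1) from $V(0)=0$ has the following properties.*

(a) ***Finite times.*** *For each $t>0$ there are times $T_p(t)$, increasing in $t$, such that as $p\to\infty$*

$$(s_j)_{j<n}\big|_{T_p(t)}\to s^{\rm pen}(t),\qquad L^3\sum_{j\ge n}s_j\Big|_{T_p(t)}\to\eta^{\rm pen}(t),$$

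*where the superscript refers to the entrance trajectory.*

(b) ***Limits.*** *If the entrance trajectory converges to a zero of $\mathcal E$, the same holds with $t=T_p=\infty$.*

The proof is in Appendix B.

### 3.3 Three stages in the penalized model

**Proposition 3.3.** *Let $k,\varepsilon$ be as in Theorem 3.1 and let $n=2k$. There is an entrance trajectory with $d=1$ satisfying the inequalities in Theorem 3.1(a), and one with $d=2$ satisfying those in (b). Both have $0<\lambda_i\le1$ and $m_i,\eta_*>0$, converge to a zero of $\mathcal E$, and satisfy $\eta(\infty)>\eta(t_1)/\varepsilon$.*

Call the two value rows $v$ and $u$. The terms of $\mathcal E$ are fitted one after another.

**Formation.** Fitting $v$ creates a sink at token $0$. It also enlarges the partition function, so $\eta$ falls far below $\eta_*$.

**Dissolution.** The penalty slowly restores $\eta$ by adding a common amount to every $y_j$. Attention on the first $k$ tokens flattens, but their values stay far apart. We show that $1/s_j$ becomes nearly affine in $v_j$, so that $s_j$ is a strictly convex function of $v_j$.

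**Migration.** The row $u$ grows in proportion to $s$ and inherits this convexity. The flow must increase $\bar u$ while keeping $\bar v$ fixed, so it moves attention to the two extreme tokens $0$ and $k-1$. The mean $\bar v$ is much closer to $v_{k-1}$ than to $v_0$, and token $k-1$ receives almost all the mass.

Appendices C and D prove the proposition.

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $\gamma=\varepsilon/2$ to the trajectories of Proposition 3.3. For large $p$, the bounds on $X$ and $\beta_*$ hold and the strict inequalities on $s$ carry over. In that construction the $N$ background tokens are identical, so their total mass $\pi$ gives

$$H(s)=\pi\log N+O(1)=\big(\tfrac12\eta^{\rm pen}+o(1)\big)L^5 .$$

This proves the entropy claim.

For fixed $p$ we have $\|\nabla\mathcal L\|^2\ge\|s\|^2\|b\|^2\ge2\lambda_{\min}\mathcal L/p$, where $\lambda_{\min}$ is the least eigenvalue of $X^\top X$. By Lemma A.2, the flow converges locally uniformly in the data and the initialization. Its limit therefore depends continuously on them, which proves persistence. In particular, we may perturb $a(0)$ to make its ordering strict. □

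## 4 Implications for Polarization Bounds

**The sign condition cannot be dropped.** Theorem 3.4 and Corollary 3.6(b) of VRF bound each ratio $s_l/s_0$ by a number below $1$. In Theorem 3.1(b),

$$s_{k-1}(\infty)/s_0(\infty)>\sqrt k/4-1 .$$

Hence no constant bounds these ratios over all least-squares problems with zero initial values and ordered scores. Their unconditional two-token result does not extend to long contexts.

**Two eigenvalues are necessary.** Suppose $\beta_*$ is an eigenvector of $X^\top X$, with $V(0)=0$ and ordered scores. The flow then has scalar values. By (7) below, $\dot b$ is a multiple of $b$, so $b$ keeps its sign. Lemma A.1 and (6) show that every $s_0/s_j$ is nondecreasing. A sink cannot dissolve, so the number of eigenvalues in Theorem 3.1(a) is optimal.

**Attention heads.** By Proposition 2.1 of VRF, a head trained on their constant-bias task with zero initial semantic blocks follows (1) exactly. Our examples therefore also occur in that head.

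## 5 Conclusion

On a fixed least-squares problem with a long enough context, a sink of weight arbitrarily close to one can be temporary, and the initial leader need not be the final sink. The cause is an interaction between directions fitted at different speeds.

The construction is a worst case, and we make no claim about how often it occurs. Its final entropy is of order $(\log p)^{5/8}$, still below the initial entropy of about $\log p$. We do not know the smallest context length that permits a change of leader, or whether two eigenvalues suffice for migration.

---

**Organization of the appendix.** Appendix A contains general tools, and Appendix B proves the simulation theorem. Appendix C analyzes the three stages with their time scales fully separated. Appendix D shows that an entrance trajectory follows these stages.

## A Preliminaries

Consider any flow of the form (3), with values $V_j$ and continuous $b,f$. Since $s_jy_j=\eta$,

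$$\frac d{dt}(y_l-y_j)=\eta\langle b,V_j-V_l\rangle,\qquad \frac d{dt}(V_j-V_l)=\frac{\eta\,(y_l-y_j)}{y_jy_l}\,b.\tag{5}$$

Put $D_j=V_0-V_j$ and $G_j=s_0/s_j-1=\Delta_j/y_0$. Then

$$\dot D_j=\frac{G_j}{1+G_j}\dot V_0,\qquad \dot G_j=\langle D_j,\dot V_0\rangle+G_j\dot a_0.\tag{6}$$

For scalar values $v_j$, put $w_j=v_j-\bar v$ and $S_i=\sum_js_j^2w_j^i$. Then

$$\frac{d\bar v}{dt}=b(S_0+S_2)+fS_1,\qquad S_1=\frac12\sum_{j,l}s_js_l(s_j-s_l)(w_j-w_l).\tag{7}$$

**Lemma A.1 (Order).** *Suppose that $y_j\le y_l$ initially, and that $\langle b(t),b(t')\rangle\ge0$ and $\langle b(t),V_j(0)-V_l(0)\rangle\ge0$ for all $t,t'\in[0,T]$. Then on $[0,T]$ the gap $y_l-y_j$ is nondecreasing and $\langle b,V_j-V_l\rangle\ge0$. Initially identical tokens remain identical.*

*Proof.* Integrate the second equation in (5) and substitute it into the first. This gives a linear Volterra equation for $y_l-y_j$ with nonnegative data and kernel. Picard iteration shows that the solution and its derivative are nonnegative. The last claim is uniqueness in (5). □

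The lemma also covers entrance trajectories, because $\eta\,dt=\chi\,d\tau$ and $\eta/(y_jy_l)$ is bounded near $\tau=0$. The next lemma is the standard Polyak–Łojasiewicz length estimate.

**Lemma A.2 (Length).** *While a gradient flow of $E\ge0$ satisfies $\|\nabla E\|^2\ge cE$, the loss decays exponentially and the path has length at most $2\sqrt{E_{\rm start}/c}$.*

*Proof.* We have $\dot E\le-cE$ and $-\frac d{dt}\sqrt E\ge\frac{\sqrt c}2\|\nabla E\|$. □

**Lemma A.3 (Successive fitting).** *Let $F^m,F:\mathbb R^M\to\mathbb R^q$ be smooth, with $F^m\to F$ in $C^1_{\rm loc}$ and $DF$ of rank $q$ everywhere. Let $\Pi_i$ project orthogonally onto $\{\nabla F_1,\dots,\nabla F_{i-1}\}^\perp$. Suppose that for $i=1,\dots,q$ the solution of*

$$\dot\theta=-F_i\,\Pi_i\nabla F_i\tag{8}$$

*from $\theta_{i-1}$ converges to a point $\theta_i$ with $F_i(\theta_i)=0$. Let $\theta^m$ be the gradient flow of $E^m=\frac12\sum_i\omega_i^m(F_i^m)^2$, where $\omega_i^m>0$, $\omega^m_{i+1}/\omega^m_i\to0$ and $\theta^m(0)\to\theta_0$.*

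*Then there are times $t_1^m\le\dots\le t^m_{q-1}$ with $\theta^m(t^m_i)\to\theta_i$. For large $m$ the flow converges to a zero of $E^m$, and $\theta^m(\infty)\to\theta_q$.*

*Proof.* Assume inductively that at time $t^m_{i-1}$ we have $\theta^m\to\theta_{i-1}$ and $E^m=O(\omega_i)$. This holds for $i=1$ with $t_0^m=0$. Restart the clock there, and rescale the loss and time so that $\omega_i=1$. Then $\int_0^\infty\|\dot\theta^m\|^2=O(1)$. Along a subsequence, the paths converge locally uniformly and their velocities converge weakly in $L^2$.

For $l<i$ we have $\omega_l\to\infty$, so $F_l=0$ on the limit path, whose velocity therefore lies in the range of $\Pi_i$. Projecting the flow with the analogous $\Pi_i^m$ removes the terms $l<i$, and the terms $l>i$ tend to zero. Hence the limit solves (8). By uniqueness, the whole sequence converges.

In a unit ball around $\theta_i$, the rank assumption gives $\|\nabla E^m\|^2\ge c\sum_l\omega_l^2(F^m_l)^2$. Each interval $[T,T+1]$ contains a time with $\|\nabla E^m\|=O(1)$. For large $T$, at this time $\omega_l(F^m_l)^2=O(1/\omega_l)$ for all $l<i$. Letting $T\to\infty$ slowly with $m$, we obtain times at which $\theta^m\to\theta_i$ and $E^m\to0$.

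In the same ball, $\sum_{l>i}\omega_l(F^m_l)^2\le C\omega_{i+1}$, with $\omega_{q+1}=0$. So $\|\nabla E^m\|^2\ge cE^m$ while $E^m\ge C\omega_{i+1}$. By Lemma A.2, the flow reaches $E^m\le C\omega_{i+1}$ after moving a distance $o(1)$. This continues the induction for $i<q$ and gives the limit statement for $i=q$. □

We also use the **Poincaré–Miranda theorem** (Miranda, 1940). Let $\Phi$ be a continuous map from a box in $\mathbb R^q$ to $\mathbb R^q$. If each $\Phi_i$ is nonpositive on the lower $i$-th face and nonnegative on the upper $i$-th face, then $\Phi$ has a zero.

## B Proof of the Simulation Theorem

Asymptotics are as $p\to\infty$, with constants depending on $\gamma$ and the entrance trajectory. Write $V_j=(h_j,U_j)\in\mathbb R\times\mathbb R^d$ and $b=(b^0,\tilde b)$.

The tokens $j\ge n$ start with score $0$ and remain identical. We index them by $\mathrm{bg}$ and call their total mass $\pi$. For the other tokens, take $a_0(0)=\gamma$ and

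$$y_j(0)-y_{j-1}(0)=g_j\in\Big[0,\frac{\Delta^{\rm in}_j-\Delta^{\rm in}_{j-1}}{NL^3}\Big],\qquad 1\le j<n .$$

For large $p$, all scores lie in $[0,\gamma]$. Put $C_1=\|m\|+1$ and $B=4(C_1+1)\max_i\lambda_i$. Let $T_e$ be the first time at which $e^{a_0}=NL^2/(nB)$.

**Step 1: escape from the background.** The estimates in this step are uniform in $g$. Work on the maximal initial subinterval of $[0,T_e]$ on which, for all $j$,

$$h_j\le L^4+\sqrt L,\qquad h_{\rm bg}\le\sqrt L,\qquad \|U_j\|\le C_1,\qquad \pi\ge\tfrac34BL^{-2}.\tag{9}$$

There $\bar h\le(1-\pi)L^4+\sqrt L$. Hence $b^0\ge\pi L^2-O(1/L)\ge B/2$, while $\|\tilde b\|\le B/4$. Gradients at different times are positively correlated, and Lemma A.1 applies. Consequently the scores stay ordered, $\dot a_0\ge0\ge\dot a_{\rm bg}$, and $0\le\dot h_j\le\dot h_0$.

Conservation of the sum of scores gives $a_{\rm bg}=O(L^8/N)$. Thus $\pi\ge(1-o(1))BL^{-2}$, which improves the last bound in (9). Moreover,

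$$\frac{da_0}{dh_0}=\frac{\langle b,V_0-\bar V\rangle}{b^0}=h_0-\bar h+O(1).\tag{10}$$

First consider the period when $e^{a_0}\le NL^{-4}$. Then $1-\pi=O(L^{-4})$, so $\bar h=h_{\rm bg}+O(1)$. Since $dh_{\rm bg}/dh_0\le e^{-a_0}\le e^{-\gamma}$, (10) gives

$$a_0\ge\tfrac12(1-e^{-\gamma})h_0^2-O(h_0),\qquad\text{and so}\qquad h_{\rm bg}\le\int e^{-a_0}\,dh_0=O(1).$$

Using (10) again, $a_0=\frac12h_0^2+O(1+h_0)$. Therefore $h_0\le L^4+O(1)$ during this period, and $h_0=L^4+O(1)$ at its end. Also $b^0=(1+o(1))L^2$ throughout it.

Now use $dU_j=(\tilde b/b^0)\,dh_j$ and $\bar U=U_{\rm bg}+O(L^{-4})$. The bound $\tilde b=O(1)$ gives $U_{\rm bg}=O(L^{-2})$, hence $\tilde b=O(L^{-2})$, hence $U_{\rm bg}=O(L^{-4})$. It follows that

$$\tilde b=-mL^{-2}+O(L^{-4}),\qquad U_j=-(m+o(1))\,h_j/L^4 .$$

In the remaining period, $h_0-\bar h\ge\pi(h_0-h_{\rm bg})\ge cL^2$, and $a_0$ increases by only $O(\log L)$. By (10), $h_0$ moves by $o(1)$. So does every value, since $\|\dot V_j\|\le2\dot h_0$.

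All bounds in (9) have now been strictly improved, so they hold up to $T_e$. As $\dot h_0\ge B/(2p)$, the time $T_e$ is finite. As $\dot a_0(T_e)>0$, it is continuous in $g$.

**Step 2: matching the gaps.** The gap $(y_j-y_{j-1})(T_e)$ vanishes when $g_j=0$ and is always at least $g_j$. By Poincaré–Miranda, some $g$ gives $NL^3\Delta_j(T_e)=\Delta_j^{\rm in}$ for all $j<n$. Fix this $g$. Then $G_j(T_e)=O(1/L)$. By (6) and Lemma A.1, up to $T_e$,

$$\frac d{dt}\big(G_j^2-\|D_j\|^2\big)=\frac{2G_j^2}{1+G_j}\langle D_j,\dot V_0\rangle+2G_j^2\dot a_0\ge0 .$$

So $\|D_j\|\le G_j$. At time $T_e$, for all $j<n$,

$$h_0=L^4+O(1),\qquad h_j-h_0=o(1),\qquad U_j=-m+o(1),\qquad V_{\rm bg}=O(1).$$

**Step 3: finite times.** After $T_e$, use the variables

$$x=\frac{e^{a_0}}{NL^3},\qquad \hat\Delta_j=NL^3\Delta_j,\qquad W_j=U_j+m\quad(j<n),$$

and the time $d\tau=dt/x$. Define $\chi$ from $(x,\hat\Delta)$ as in Section 2, and put $\hat\eta=\chi/x$. The initial state tends to $(0,\Delta^{\rm in},0)$.

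Fix a compact $\tau$-interval of the entrance trajectory. We work while $(x,\hat\Delta,W)$ stays in a small compact neighborhood of this piece, $x\ge1/(nBL)$, and each $h_j$ and $V_{\rm bg}$ has moved by at most $1$. Here $a_{\rm bg}=o(1)$ by conservation, and $\pi=(1+o(1))\hat\eta L^{-3}=o(1)$. Since $\bar h=(1-\pi)L^4+O(1)$,

$$\frac{h_0-\bar h}{L}=(1+o(1))\hat\eta+O(1/L),\qquad Lb^0=(1+o(1))\hat\eta-\eta_*+O(1/L).\tag{11}$$

Also $\tilde b^i=\lambda_i(m_i-\bar W^i)+o(1)$, with the mean taken over the first $n$ tokens. The exact equations are

$$x'=x^2s_0\langle b,V_0-\bar V\rangle,\qquad \hat\Delta_j'=s_0\langle b,D_j\rangle,\qquad V_j'=xs_jb .$$

By (11), $b^0=O(1)$ and $h_j'=O(1/L)$, while $V_{\rm bg}'=O(1/N)$. Hence $b^0(h_0-h_j)=o(1)$ for $j<n$. Equation (11) also gives

$$x^2b^0(h_0-\bar h)=\chi(\chi-\eta_*x)+o(1).$$

Thus $(x,\hat\Delta,W)$ satisfies (4) up to a uniform error $o(1)$. The lower bound on $x$ persists because $x'>0$ for small $x$. Grönwall's inequality keeps the solution in the neighborhood and gives convergence. Defining $T_p(t)$ by matching $\tau$-times proves (a).

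**Step 4: the limit.** We have $\mathcal L=\frac12(Lb^0)^2+\frac12\sum_i(\tilde b^i)^2/\lambda_i$, so $\mathcal L(T_p(t))\to\mathcal E(t)$. Take $t\ge1$. Within distance $1$ of the parameters at $T_p(t)$, for large $p$, the quantity $\hat\eta$ lies between positive constants independent of $t$. There,

$$\sum_{j<n}\dot U_j=(1-\pi)\tilde b,\qquad \sum_{j<n}\dot a_j=\pi\langle b,\bar V-V_{\rm bg}\rangle=(1+o(1))\hat\eta\,Lb^0+o(\|\tilde b\|).$$

Hence $\|\nabla\mathcal L\|^2\ge c\mathcal L$ with $c$ independent of $p$ and $t$. For large $t$, Lemma A.2 bounds the entire remaining path by $2\sqrt{\mathcal E(t)/c}+o(1)<1$. Letting $p\to\infty$ and then $t\to\infty$ proves (b). □

## C The Three Stages

Put $\ell=k-1$. Consider $k$ tokens with two value rows $v,u$, where tokens $1,\dots,k-2$ are identical. The symbols $D_j,w_j,S_i$ refer to the row $v$. For large $R$, define the compact convex set of *shapes*

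$$\mathcal S_R=\big\{(G_1,G_\ell):\ R^2/3\le G_1\le G_\ell\le e^{4(2k+3)R}\big\}.$$

A shape determines a starting point $\theta_0$ through

$$D_1=R,\qquad D_\ell=2R,\qquad \bar v=-1,\qquad \eta=1,\qquad u=0 .$$

Let $F=(\bar v,\ \eta-K,\ \bar u-m_2)$. Its derivative has rank $3$, because adding a constant to $v$, $a$ or $u$ changes only the corresponding component.

**Lemma C.1.** *For sufficiently large $R$ there is a continuous function $K:\mathcal S_R\to(0,\infty)$ with the following property. For each shape there is $m_2>0$ such that the three flows (8) converge to points $\theta_1,\theta_2,\theta_3$ with $F_i(\theta_i)=0$ and*

$$s_0(\theta_1)>1-\varepsilon,\qquad \|s(\theta_2)-\mathsf u_k\|_1<\varepsilon,\qquad s_\ell(\theta_3)>1-4/\sqrt k,$$

$$\eta(\theta_3)=\eta(\theta_2)>\eta(\theta_1)/\varepsilon .$$

*Proof.* Put $\delta=\varepsilon/2$. Constants depend only on $k$ and $\varepsilon$. We follow the fields $\nabla\bar v$, $\Pi_2\nabla\log\eta$ and $\Pi_3\nabla\bar u$ for finite times. Along them $\bar v$, $\eta$ and $\bar u$, respectively, increase strictly. We define $K$ and $m_2$ as the values of $\eta$ and $\bar u$ where we stop the second and third paths. The flows (8) then trace the same paths.

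**Stage 1.** This is (3) with $b=1$ and $f=0$, run until $\bar v=0$. By (7) it lasts at most $k$ time units, so no value moves by more than $k$. By Lemma A.1 and (6), the value gaps and the $G_j$ are nondecreasing. Hence $w_0=\sum_js_jD_j=O(1/R)$, and $d\log G_j/dv_0=D_j/G_j+w_0=O(1/R)$ for $j\ge1$. At $\theta_1$ we therefore have $s_0\ge1-3k/R^2$, $w_0>0$, and

$$w/R=(0,-1,\dots,-1,-2)+O(1/R),\qquad R^2/3\le G_1\le G_\ell\le e^{O(R)}.\tag{12}$$

**Stage 2.** This is (3) with $f=-1$ and $b=\kappa:=S_1/(S_0+S_2)$, which keeps $\bar v$ fixed. While $\kappa\ge0$, Lemma A.1 keeps all consecutive gaps in $y$ and $v$ nondecreasing. Then (7) gives $S_1>0$. So $\kappa$ stays positive, and

$$v_0-v_1\ge R,\qquad v_1-v_\ell\ge R .$$

Since $\dot w=\kappa s$ and $\langle s,w\rangle=0$, every $w_j$ increases and $\|w\|$ is conserved. The sum $\Sigma=\sum_jw_j$ starts at $-kR+O(1)$ and satisfies $\dot\Sigma=\kappa$. We stop when $\Sigma=-\delta R$.

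Put $\phi=\Delta_\ell/\Delta_1=G_\ell/G_1$ and $\psi=D_\ell/D_1=O(1)$. By (5),

$$\dot\phi=(\psi-\phi)\frac d{dt}\log\Delta_1,\qquad \frac d{dt}\log\Delta_1=\frac{D_1}{G_1}\dot v_0 .\tag{13}$$

Thus $\phi\le e^{O(R)}$ throughout. From $s_0w_0=-\sum_{j\ge1}s_jw_j\le ks_1\|w\|$ we also get

$$1+G_1\le k\|w\|/w_0 .\tag{14}$$

As $w_0$ is positive and increasing, $(s,w)$ stays in a compact set on which all $s_j>0$. At a limit point of the path before the stop, $S_1=0$ would force $s$ to be uniform, by (7). That would give $\Sigma=0$, which is excluded. Hence $\kappa$ is bounded below and the stop is reached in finite time. It is reached transversally, as is the end of Stage 1, so $K$ is continuous in the shape.

Now consider the final window, in which $\Sigma\ge-\delta R-\sqrt R$. Since $\Sigma=kw_0-\sum_jD_j\le kw_0-kR$, we have $w_0\ge R/2$ there, and (14) gives $G_1=O(1)$. Over the window, each value moves by at most $\sqrt R$, and $v_0$ moves by at least $\sqrt R/k$. So $\psi$ varies by $O(R^{-1/2})$ and $\log\Delta_1$ grows by at least $cR^{3/2}$. By (13), at $\theta_2$,

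$$|\phi-\psi|\le e^{O(R)-cR^{3/2}}+O(R^{-1/2})\to0.\tag{15}$$

Also $\eta=s_0\Delta_1/G_1$, so (12) gives $\eta(\theta_2)/\eta(\theta_1)\ge cR^2$.

**The end of Stage 2.** If the remaining claims failed, they would fail along a sequence of shapes with $R\to\infty$. Pass to a subsequence along which $(s,w/R)$ at $\theta_2$ converges to $(\hat s,\hat w)$. All $\hat s_j$ are positive, since $G_1$ and $\phi$ are bounded there. Moreover $\hat w_0>\hat w_1>\hat w_\ell$, and

$$\langle\hat s,\hat w\rangle=0,\quad \sum\nolimits_j\hat w_j=-\delta,\quad \|\hat w\|^2=k+2,\quad \hat w_0\ge\tfrac12,\quad -2\le\hat w_\ell<0 .$$

These relations give $(k-2)|\hat w_1|\le\hat w_0+2$, and then $k-2\le\hat w_0^2+(\hat w_0+2)^2/(k-2)$. It follows that

$$\hat w_0\ge\sqrt k/2 .\tag{16}$$

By (15), $1/\hat s_j$ is an affine function of $\hat w_j$. Averaging against $\hat s$ identifies the constant term, so

$$1/\hat s_j=k-\vartheta\hat w_j,\qquad\text{that is,}\qquad k\hat s_j-1=\vartheta\hat s_j\hat w_j .\tag{17}$$

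Multiplying the last identity by $\hat w_j$ and summing gives $\delta=\vartheta\sum_j\hat s_j\hat w_j^2$. Hence $\vartheta>0$. By Cauchy–Schwarz, $\hat s_0\ge1/k$ and (16),

$$\|\hat s-\mathsf u_k\|_1=\frac\vartheta k\sum_j\hat s_j|\hat w_j|\le\frac{\delta}{k\sqrt{\hat s_0\hat w_0^2}}\le\frac{2\delta}k<\varepsilon .$$

**Stage 3.** Here $\bar v$ and $\eta$ are fixed, so $\dot s_j=s_j\dot a_j$. Write $z=w/R$. With multipliers $\xi,\zeta$, the flow reads

$$\dot u=s,\qquad \dot z=R^{-2}\xi s,\qquad \dot s_j=s_j^2(u_j+\xi z_j+\zeta),$$

$$\langle\dot s,\mathbf 1\rangle=0,\qquad \langle\dot s,z\rangle=-R^{-2}\xi\|s\|^2 .$$

The last two equations determine $\xi,\zeta$ smoothly, even at $R^{-2}=0$, because $\mathbf 1$ and $z$ are linearly independent. By continuous dependence, it suffices to reach $s_\ell>1-4/\sqrt k$ in finite time for $R^{-2}=0$, starting from $(s,z,u)=(\hat s,\hat w,0)$.

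In that system $z=\hat w$ is constant. The vectors that are constant on the middle tokens and orthogonal to $\mathbf 1$ and $\hat w$ are the multiples of $\nu$, where

$$\nu_0=\frac{\hat w_1-\hat w_\ell}{\hat w_0-\hat w_\ell},\qquad \nu_\ell=\frac{\hat w_0-\hat w_1}{\hat w_0-\hat w_\ell},\qquad \nu_j=-\frac1{k-2}\quad(0<j<\ell).$$

So $s=\hat s+\alpha\nu$. With $Q=\langle u,\nu\rangle$,

$$\dot\alpha=\frac{Q}{\sum_j\nu_j^2/s_j^2},\qquad \dot Q=\langle\hat s,\nu\rangle+\alpha\|\nu\|^2,\qquad \alpha(0)=Q(0)=0 .$$

By (17), $\hat s_j$ is a strictly convex function of $\hat w_j$, so $\langle\hat s,\nu\rangle>0$. Thus $\alpha$ increases and $Q$ grows at least linearly. The bound $\dot\alpha\le(k-2)Qs_1^2$ prevents $s_1$ from vanishing in finite time. On the other hand $s_1\to0$, since otherwise $\dot\alpha\to\infty$ while $\alpha$ is bounded.

The limit of $s$ is therefore supported on $\{0,\ell\}$ and orthogonal to $\hat w$. By (16), its weight on token $\ell$ is

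$$\frac{\hat w_0}{\hat w_0+|\hat w_\ell|}>1-\frac4{\sqrt k}.$$

The inequality is strict, so it holds at a finite time, where we stop. □

## D Reaching the Three Stages

Fix $R$ and $K$ from Lemma C.1. Extend $K$ to $\mathbb R^2$ by nearest-point projection onto $\mathcal S_R$. Take $n=2k$ tokens and one row $v$, with $\lambda_1=1$ and target $m\to\infty$. The extra $k$ tokens will be left behind, and their falling scores will push $\eta$ down. Choose entrance gaps

$$\Delta^{\rm in}_1=\dots=\Delta^{\rm in}_{k-2}=g_1,\qquad \Delta_\ell^{\rm in}=g_1+g_2,\qquad \Delta_j^{\rm in}=2\sqrt m\quad(j\ge k),$$

with $(g_1,g_2,\eta_*)$ in the box $[0,\sqrt m]^2\times[0,1/\log m]$. Put $r=m-\bar v$, and let $t_m$ be the first time at which $r=1$. Constants may depend on $k$ and $R$.

**Lemma D.1.** *For large $m$, some point of the box gives, at time $t_m$,*

$$D_1=R,\qquad D_\ell=2R,\qquad (G_1,G_\ell)\in\mathcal S_R,\qquad \eta_*=K(G_1,G_\ell)\,\eta .$$

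*At that time $\eta=O(m^{-1/2})$, and every token $j\ge k$ has $s_j=O(m^{-2})$ and $v_j=O(m)$.*

*Proof.* Steps 1 and 2 hold uniformly over the box.

**Step 1: monotonicity.** Up to $t_m$, Lemma A.1 keeps scores and values ordered. We have $0\le S_1\le(S_0+S_2)/2$ and $f\ge-\eta_*^2\ge-1$. So (7) gives $\dot r\le-r/(2n)$. Hence $t_m\le2n\log m$, and the state at $t_m$ is continuous on the box.

Both $\dot a_0$ and $\frac d{dt}\sum_ja_j=f$ are at least $-\eta_*^2$. Thus $a_0$ and $\sum_ja_j$ can each decrease by at most $2n/\log m\le\log\frac32$ before $t_m$. Integrate (6) and use $\dot D_j\le\dot v_0$. For $0<t'\le t\le t_m$, this gives

$$G_j(t)\ge\tfrac23G_j(t'),\qquad G_j(t)\ge\tfrac23\int_0^tD_j\,dv_0\ge\tfrac13D_j(t)^2 .\tag{18}$$

In particular $0\le w_0\le\sum_jD_j/(1+G_j)\le n$. All values lie in $[0,m+n]$, and $v_0(t_m)\ge m-1$.

**Step 2: the fall of $\eta$.** While $y_0\ge\sqrt m$, we have $\eta\ge y_0/n\ge2\eta_*$, so

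$$-\dot y_0=\eta(rw_0+f)\ge\eta^3/2 .$$

Therefore $y_0$ reaches $\sqrt m$ at a time $t_0\le n^3/m$, and $\int_0^{t_0}\eta\,dt\le2n^2/\sqrt m$. Until then all values are at most $n^3$, so $t_0<t_m$. By (5), all $y_j(t_0)=O(\sqrt m)$. Step 1 now gives

$$\sum\nolimits_ja_j\ge-k\log m-O(1)\qquad\text{on }[t_0,t_m].$$

If $\Delta_j^{\rm in}\ge\sqrt m$, then $G_j(t_0)\ge1$. By (18) and (6),

$$D_j\ge\tfrac25(v_0-n^3)\qquad\text{on }[t_0,t_m].\tag{19}$$

This applies to all $j\ge k$. Once $v_0\ge m/2$, these tokens have $G_j\ge cm^2$, and

$$2k\,a_0=\sum_ja_j+\sum_j\log(1+G_j)\ge k\log m-O(1).$$

From then on, $\eta\le y_0=O(m^{-1/2})$ and $s_j=O(m^{-2})$ for $j\ge k$.

**Step 3: choosing the parameters.** Evaluate at $t_m$ the functions

$$\Phi_1=D_1-R,\qquad \Phi_2=\min\{D_\ell-2R,\ D_\ell-D_1\},\qquad \Phi_3=\eta_*-K(G_1,G_\ell)\,\eta .$$

For $i=1,2$, we have $\Phi_i\le0$ when $g_i=0$, because identical tokens remain identical. We have $\Phi_i\ge0$ when $g_i=\sqrt m$, by (19) and the ordering. Also $\Phi_3<0$ when $\eta_*=0$, and $\Phi_3>0$ when $\eta_*=1/\log m$, because $K$ is bounded. Poincaré–Miranda gives a common zero. There $D_1=R$ and $D_\ell=2R$, and $R^2/3\le G_1\le G_\ell$ by (18).

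**Step 4: bounding the shape.** Since $G_\ell\to0$ as $t\to0$, there is a last time before $t_m$ at which $G_\ell=1$. After it, $\dot D_\ell\ge\dot v_0/2$, so $v_0$ moves by at most $4R$. In particular $v_0\ge m/2$ on this interval, and $f\le1\le r$ by Step 2. Hence $\dot a_0\le(n+1)\dot v_0$. By (18), $D_\ell/G_\ell\le2$ there. Equation (6) gives $d\log G_\ell\le(n+3)\,dv_0$, so $G_\ell(t_m)\le e^{4(2k+3)R}$. □

*Proof of Proposition 3.3.* Take $m\to\infty$ along a sequence for which the shapes in Lemma D.1 converge. Let $m_2$ be given by Lemma C.1 for the limiting shape, and write $\eta_m=\eta(t_m)$.

Add a second row $u$ with target $m_2$ and weight $\lambda_2$. For $\lambda_2=0$ this row stays zero and changes nothing. By continuous dependence in (4), we can choose $0<\lambda_2\le\eta_m^2/m$ so small that the new entrance trajectory passes within $1/m$ of the old state at $t_m$. Restart the clock at that passage.

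Translate the parameters as follows. For $j<k$, subtract $m$ from $v_j$ and add $\log\eta_m$ to $a_j$. For $j\ge k$, subtract from $v_j$ and $a_j$ their old values at $t_m$. Translations preserve gradient flow. The loss is $\frac12\sum_i\omega_i(F^m_i)^2$, where in the original variables

$$F^m=\Big(\bar v-m,\ \frac{\eta-\eta_*}{\eta_m},\ \bar u-m_2\Big),\qquad \omega=(1,\ \eta_m^2,\ \lambda_2).$$

On bounded sets of translated parameters, the tokens $j\ge k$ have weights $O(m^{-2})$ and values $O(m)$. Their contribution to $F^m$ and its derivatives is therefore $O(1/m)$. Also $\eta_*/\eta_m$ converges to the value of $K$ at the limiting shape. So $F^m$ converges in $C^1_{\rm loc}$ to the map $F$ of Appendix C, viewed as independent of the last $k$ tokens. The starting points converge to $\theta_0$, and consecutive weight ratios tend to zero.

Lemmas A.3 and C.1 now give the case $d=2$ for large $m$. Omitting the row $u$ and applying Lemma A.3 with $q=2$ gives the case $d=1$. □
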